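# Discrepancy and labelling problems in dense hypergraphs of unbounded uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a $\{-1,+1\}$-coloring of the $l$-element subsets of an $n$-element set be given by an oracle, where $n\ge l^2$. We give a randomized algorithm that estimates its discrepancy within $\eta\binom nl$ from $\mathrm{poly}(1/\eta)$ queries, independently of both $n$ and $l$. A nearly optimal set is found in time $n\,\mathrm{poly}(l/\eta)+\exp(\mathrm{poly}(1/\eta))$. Bounds of the same form hold, under any product distribution, for every problem whose bounded payoff depends on the labels only through their sum in a fixed finite commutative monoid. The reason is that merging the $l$ coordinates at random into $\mathrm{poly}(1/\eta)$ blocks hardly changes the optimum. For every non-commutative finite monoid the number of queries must grow with $l$.

*Keywords*: Discrepancy; Approximation algorithm; Weak regularity lemma; Tolerant testing

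## 1. Introduction

Many NP-hard problems become tractable on dense instances once a small additive error is allowed. For graphs this was shown by Arora et al. [2], Goldreich et al. [12] and Frieze and Kannan [11], among others. Czygrinow [7] used the regularity lemma to obtain such schemes for two problems on $l$-uniform hypergraphs: finding a partition with the most crossing edges, and finding a set of the largest discrepancy. For fixed $l$, a sample of $\mathrm{poly}(1/\eta)$ vertices determines the optimum of a dense constraint satisfaction problem within $\eta$ [1], and the sharp bound $\Theta(\eta^{-2})$ is due to Bei and Wu [5].

Much less is known when the uniformity grows. Bernasconi et al. [6] proved that a sample of size polynomial in $l$ suffices. Searching through the assignments of that sample still takes time exponential in $l$. In this paper we show that for discrepancy, and for a large class of problems containing it, the time can be made polynomial in $l$, and the number of queries need not depend on $l$ at all.

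Inputs are given by oracles, arithmetic has unit cost, and algorithms are randomized and succeed with probability at least $2/3$. Throughout, $0<\eta\le 1/2$ and $l\ge2$. For $\chi:\binom{[n]}l\to\{-1,+1\}$ put, as in [7],

$$d(S)=\Big|\sum_{e\subset S}\chi(e)\Big|,\qquad disc(\chi)=\max_{S\subset[n]}d(S).$$

We measure the error against $\binom nl$, since an error of $\eta n^l$ is trivial for large $l$.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $n\ge l^2$, one can*

1. *estimate $disc(\chi)$ within $\eta\binom nl$ from at most $\eta^{-C}$ non-adaptive queries to $\chi$;*
2. *find $S$ with $d(S)\ge disc(\chi)-\eta\binom nl$ in time $n(l/\eta)^C+\exp(\eta^{-C})$.*

To state the general result, fix a finite commutative monoid $M$, written additively.

**Definition 2.** Let $\Omega=\Omega_1\times\dots\times\Omega_l$ be a product of finite probability spaces. A *payoff* is a function $w:\Omega\times M\to[-1,1]$. A *labelling* $\sigma$ is a sequence of maps $\sigma_i:\Omega_i\to M$. We write

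$$\sigma(x)=\sum_i\sigma_i(x_i),\qquad w[\sigma]=\mathbb E\,w(x,\sigma(x)),\qquad \mathrm{opt}(w)=\max_\sigma w[\sigma].$$

A query at $x$ returns $w(x,\cdot)$, and algorithms may sample from each $\Omega_i$. For $M=\{0,\infty\}$ the sets $\{x:\sigma(x)=0\}$ are the *boxes* $S_1\times\dots\times S_l$. This case contains the cut norm $\|T\|_\square=\max_R|\mathbb E\,T1_R|$ of a tensor $T$, where $R$ ranges over boxes. The case $M=\mathbb Z_2$ contains the value of an $l$-player XOR game with independent questions.

**Theorem 3.** *There is $C=C(|M|)$ such that, for every $l$ and every payoff $w$ with all $|\Omega_i|\le n$, one can*

1. *estimate $\mathrm{opt}(w)$ within $\eta$ from at most $\eta^{-C}$ non-adaptive queries;*
2. *find $\sigma$ with $w[\sigma]\ge\mathrm{opt}(w)-\eta$ in time $n(l/\eta)^C+\exp(\eta^{-C})$.*

Both theorems rest on a structural statement. For a partition $P$ of $[l]$, a *$P$-labelling* assigns to each block $B$ an arbitrary map $\prod_{i\in B}\Omega_i\to M$. Let $\mathrm{opt}_P(w)\ge\mathrm{opt}(w)$ be the largest value of a $P$-labelling. Let $P_l$ be the partition into singletons, and obtain $P_{t-1}$ from $P_t$ by merging a uniformly random pair of blocks, as in Kingman's coalescent [14].

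**Theorem 4.** *There is $C=C(|M|)$ such that, for every payoff $w$ and every $m$ with $\eta^{-C}\le m\le l$,*

$$\Pr\big[\mathrm{opt}_{P_m}(w)\le\mathrm{opt}(w)+\eta\big]\ge1-\eta.$$

We give two applications. The first is a weak regularity lemma in the sense of [11] whose cost is polynomial in the order of the tensor.

**Corollary 5.** *Given $T:\Omega\to[-1,1]$ with all $|\Omega_i|\le n$, one can find a linear combination $T'$ of at most $4/\eta^2$ indicators of boxes with $\|T-T'\|_\square\le\eta$ in time $n(l/\eta)^C+\exp(\eta^{-C})$, where $C$ is absolute.*

**Corollary 6.** *Fix a map $\psi$ on $M$. The distance from a function on $\Omega$ to the class of all functions $x\mapsto\psi(\sigma(x))$ can be estimated within $\eta$ from $\eta^{-C}$ queries, where $C=C(|M|)$. A member of the class that is closest up to $\eta$ can be found in the time of Theorem 3.*

This covers direct sums over a fixed finite abelian group, and unions of a fixed number $s$ of boxes (take $M=\{0,\infty\}^s$). The direct sum tests of [8,9] determine the distance only up to a constant factor. Over large domains even one box can be far from every function of few coordinates, so Corollary 6 is not a statement about juntas.

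Finally, commutativity is exactly the condition needed, and the other problem of [7] behaves differently from discrepancy. An edge is *crossing* if it meets every class of a partition at most once.

**Proposition 7.** (a) *For every finite non-commutative monoid, with the labels multiplied in order, estimating $\mathrm{opt}(w)$ within $1/10$ requires $\Omega(\log\log l)$ queries.*

(b) *There is $\eta_0>0$ for which the following is NP-hard. The input consists of integers $k\ge l$ and $n\ge l^2$ in unary, and a circuit recognizing the edges of an $l$-uniform hypergraph on $[n]$. One has to decide whether some partition into $k$ classes makes all edges crossing, or every such partition leaves at least $\eta_0\binom nl$ edges non-crossing.*

Several ingredients come from earlier work. Lemma 9 is exhaustive sampling [2,12], and Lemma 13 uses noisy influences [15]. Random grouping of coordinates is familiar from junta testing [10]. The list bound in Lemma 12 is in the spirit of Goldreich and Levin [13], whose algorithm handles $M=\mathbb Z_2$ on the uniform Boolean cube. Bakshi et al. [4] use similar lists to find the product state closest to an $l$-qubit state in time $l^{\mathrm{poly}(1/\eta)}$, and we believe that random grouping has also been used for that Hilbert space problem. We do not optimize $C$, and claim no improvement for fixed $l$.

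## 2. Preliminaries

Put $q=|M|$. The letter $C$ denotes constants that depend only on $q$ and may change from line to line. We may assume that $\eta$ is small in terms of $q$. An element of a monoid is a *unit* if it is invertible, and $G$ denotes the group of units of the monoid under discussion. We write $\sigma+c$ for $\sigma$ with the constant $c$ added to one of its maps.

On $\mathbb R^M$ we use the maximum norm $|\cdot|$ and the Euclidean norm $\|\cdot\|_2$. For a function $h$ with values in $\mathbb R$ or $\mathbb R^M$, let $\|h\|=(\mathbb E|h|^2)^{1/2}$. Let $\mathbb E_i$ average over coordinate $i$, and put $L_i=I-\mathbb E_i$ and $L_R=\prod_{i\in R}L_i$. Every real function on a product space has an orthogonal decomposition $f=\sum_Sf^S$, where $f^S$ depends only on the coordinates in $S$ and $L_Rf=\sum_{S\supseteq R}f^S$ [15, Chapter 8].

The *regret* of $f:X\to M$ against $h:X\to\mathbb R^M$ is

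$$\mathbb E_x\big[\max_c h(x)(c)-h(x)(f(x))\big]\ge0.$$

**Fact 8.** *Let $F:X\times Z\to[-2,2]^M$ and let $z^1,\dots,z^s$ be independent samples from $Z$. Let $f(x)$ maximize $\sum_rF(x,z^r)(c)$ over $c$. Then the expected regret of $f$ against $\mathbb E_zF$ is at most $4\sqrt{q/s}$.*

**Proof.** For each $x$ the regret is at most twice the maximum norm of the sampling error. The expected square of this norm is at most $4q/s$. $\square$

We apply this to one block $B$ while the maps of the other blocks are fixed. Sample points $z^r$ on the coordinates outside $B$, let $c^r$ be the sum of their labels, and label $x_B$ by a maximizer of

$$\sum_{r=1}^s w\big((x_B,z^r),c+c^r\big).\tag{1}$$

We call this map a *sampled response*. It is stored as the list of pairs $(z^r,c^r)$. Evaluating it takes $s$ queries and does not involve the other maps again. Its use lowers the value of the labelling by at most its regret.

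**Lemma 9.** *Let $|w|\le2$, let $P$ have $m$ blocks, and let $0<\xi\le1/2$. With probability at least $1-\xi$ one can find a $P$-labelling of the form (1) with value at least $\mathrm{opt}_P(w)-\xi$, and estimate its value within $\xi$. This takes $(m/\xi)^C$ non-adaptive queries, followed by $\exp((m/\xi)^C)$ steps.*

**Proof.** Draw $s=(m/\xi)^C$ independent samples for each block. Start from an optimal $P$-labelling and replace its maps one at a time by sampled responses. By Fact 8 and Markov's inequality, the total regret is at most $\xi/2$ with probability at least $1-\xi/2$.

The resulting labelling is one of the $q^{ms}$ candidates obtained by trying all values of the $c^r$. By Hoeffding's inequality, $(m/\xi)^C$ fresh points estimate the values of all candidates within $\xi/4$, with probability at least $1-\xi/2$. Return the best candidate. The queried points are the same for all candidates. $\square$

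**Definition 10.** The *profile* of $\sigma$ is the vector $\Lambda_\sigma\in[-1,1]^M$ given by $\Lambda_\sigma(c)=w[\sigma+c]$. The labelling is *$\Delta$-rigid* if $|\Lambda_{\sigma+c}-\Lambda_\sigma|\ge\Delta$ for every $c\ne0$.

Two operations, called *reductions*, turn $w$ into a payoff $w'$ over a strictly smaller quotient monoid $M'$.

**Type I.** Let $c\neq0$, and let $K\subset\{c,2c,\dots,qc\}$ consist of the values occurring infinitely often among the multiples of $c$. Let $w'(x,b)$ be the average of $w(x,b+a)$ over $a\in K$. Adding $c$ permutes $K$, so $w'$ is defined over the quotient that identifies $b$ and $b'$ when $b+ic=b'+jc$ for some $i,j\ge0$. This quotient identifies $c$ with $0$. Moreover,

$$w'[\sigma]\ge w[\sigma]-q\,|\Lambda_{\sigma+c}-\Lambda_\sigma|.\tag{2}$$

**Type II.** Let $c$ be a non-unit. Put $w'(x,b)=w(x,b+c)$ and identify $b$ and $b'$ when $b+c=b'+c$. Translation by $c$ misses $0$, so it is not injective and the quotient is smaller. Here

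$$w'[\sigma]=w[\sigma+c].\tag{3}$$

Let $\mathcal W$ consist of $w$ and all payoffs obtained from it by sequences of reductions. Then $|\mathcal W|\le C$. Each $w'\in\mathcal W$ is an average of translates $w(x,\cdot+a)$. Hence a labelling for $w'$ can be lifted to $M$ without loss of value, by choosing preimages of the labels and adding the best constant.

## 3. The labelling problem

In this section we prove Theorems 3 and 4. The algorithm solves the problem on $P_m$ and then undoes the merges one at a time. We will show that passing from $t-1$ to $t$ blocks costs at most about $\eta^{-C}t^{-3/2}$, which is summable independently of $l$. Ties between labels could raise this cost to order $t^{-1/2}$, so we first perturb the objective. Set

$$\varepsilon=\frac\eta{4q},\qquad\Delta=\frac\varepsilon{2q},\qquad\zeta=\frac{\Delta^3}{10},\qquad\kappa=\frac\zeta8,\qquad\xi=\frac{\kappa^6}l.$$

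Let $w'\in\mathcal W$ be a payoff over $M'$, let $u\in[-1,1]^{M'}$, and let $\sigma$ be a $P_m$-labelling with profile $\Lambda$ for $w'$. Define the *score*

$$\Phi(w',u,\sigma)=w'[\sigma]+\frac\Delta2\big(\|\Lambda\|_2^2-\|\Lambda-u\|_2^2\big)-\varepsilon|M'|.$$

Let $\Phi^*$ be its maximum over all triples, and call a triple *good* if its score is at least $\Phi^*-\zeta$. For fixed $w'$ and $u$, the score differs by a constant from $\tilde w[\sigma]$, where

$$\tilde w(x,c)=w'(x,c)+\Delta\sum_bu(b)\,w'(x,c+b),\qquad|\tilde w|\le2.\tag{4}$$

For $t\ge m$ we regard $P_t$-labellings also as $P_m$-labellings.

**Algorithm 1.**

1. Generate $P_l,\dots,P_m$.
2. Apply Lemma 9 to $\tilde w$ and $P_m$, for every $w'\in\mathcal W$ and every $u$ in a grid of mesh at most $\zeta/16$. Use error at most $\zeta/16$ and total failure probability at most $\eta$. Keep the triple with the best estimated score, and fix its $w'$ and $u$.
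3. For $t=m+1,\dots,l$, let $i,j$ be the two blocks of $P_t$ that are merged in $P_{t-1}$. Keep the maps of all other blocks. For each of the two orders of $i,j$, make $\lceil\log_2(1/\xi)\rceil$ trials with the payoff $\tilde w$:
   - Sample a point $y_0$ on block $j$. Give block $i$ a sampled response, with block $j$ frozen at $y_0$ and labelled $0$.
   - Unfreeze block $j$, give it a sampled response, and estimate the value of the result.

   Keep the best trial. Use samples so large that each regret and each estimation error exceeds $\xi$ with probability at most $\xi^2$.
4. Tabulate the final labelling, lift it to $M$, and add the best constant, estimating values within $\eta/4$.

For $m=\lceil\eta^{-C}\rceil$ the running time is $n(l/\eta)^C+\exp(\eta^{-C})$. When step 2 succeeds, its triple has score at least $\Phi^*-\zeta/4$.

**Fact 11.** *Let $(w',u,\sigma)$ be good. Then*

(a) *$\sigma$ is $\Delta$-rigid for $w'$;*

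(b) *$\sigma$ is not of the form $\sigma'+c$ with $\sigma'$ a $P_m$-labelling and $c$ a non-unit;*

(c) *$(w',u,\sigma+c)$ is not good for any $c\ne0$;*

(d) *$w'[\sigma]\ge\mathrm{opt}_{P_m}(w)-\eta/4$.*

**Proof.** The middle term of the score is at most $q\Delta/2=\varepsilon/4$, and it is non-negative when $u=\Lambda$. If (a) or (b) fails, then by (2) or (3) some reduction of $w'$ has a labelling of value at least $w'[\sigma]-\varepsilon/2$. Its monoid is smaller, so it yields a score of at least $\Phi(w',u,\sigma)+\varepsilon/4>\Phi^*$. This is impossible.

Comparing $u$ with $\Lambda$ shows that a good triple has $\|\Lambda-u\|_2^2\le2\zeta/\Delta<\Delta^2/4$. Hence (c) follows from (a). Finally, (d) follows from $\Phi^*\ge\mathrm{opt}_{P_m}(w)-q\varepsilon$ and $\Phi(w',u,\sigma)\le w'[\sigma]-3\varepsilon/4$. $\square$

Next we show that rigid labellings form few clusters. For maps $f,f'$ from a probability space to $M$, define the pseudometric

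$$\mathrm{dist}(f,f')=\min_{g\in G}\Pr[f\ne f'+g].$$

A *labelling with merged pair $p$* is a labelling for the partition whose only non-singleton block is the pair $p$.

**Lemma 12.** *For every payoff on $t\ge2$ coordinates there are $N\le\Delta^{-C}$ labellings with values in $G$, called centres, with the following property. For every pair $p$ and every $\Delta$-rigid labelling $\sigma$ with merged pair $p$, some centre $\gamma$ satisfies*

$$\sum_{k\notin p}\mathrm{dist}(\sigma_k,\gamma_k)\le D:=C/\Delta.$$

**Proof.** Let $c$ be a non-unit and put $s=\sum_{k\notin p}\Pr[\sigma_k=c]$. One of $c,2c,\dots,qc$ is an idempotent $a$, and $a\neq0$. If at least $q$ of the labels equal $c$, then $\sigma(x)+a=\sigma(x)$. If $s\ge2q$, Chebyshev's inequality therefore gives $\Delta\le|\Lambda_{\sigma+a}-\Lambda_\sigma|\le8/s$. Summing over $c$,

$$\sum_{k\notin p}\Pr[\sigma_k\notin G]\le C/\Delta.\tag{5}$$

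Let $\mathbf 1_c$, $c\in M$, be the standard basis of $\mathbb C^M$. For a character $\phi$ of $G$ and $b\in M$, define

$$F_\sigma(x)=\mathbb E_{g\in G}\,\phi(g)\mathbf 1_{\sigma(x)+b+g}.$$

In the Hilbert space $L^2(\Omega;\mathbb C^M)$, the norm of $F_\sigma$ is at most $1$, the norm of $w$ is at most $\sqrt q$, and $\langle F_\sigma,w\rangle=\mathbb E_g\phi(g)\Lambda_\sigma(b+g)$. Call $(\phi,b)$ *heavy* for $\sigma$ if this number has modulus at least $\delta=\Delta/(2q)$. By rigidity and Fourier inversion, for each $g\in G\setminus\{0\}$ there is a heavy $(\phi,b)$ with $\phi(g)\ne1$. Thus the heavy characters separate the elements of $G$.

Fix $(\phi,b)$ and consider all rigid labellings, with any merged pair, for which it is heavy. Choose a maximal family of them with pairwise $|\langle F_\sigma,F_{\sigma'}\rangle|<\delta^2/(2q)$, and let $N_0$ be its size. Add up its vectors with suitable phases and apply the Cauchy–Schwarz inequality against $w$. This gives $N_0^2\delta^2\le qN_0+N_0^2\delta^2/2$, so $N_0\le2q/\delta^2$. Every $\sigma$ under consideration has a *representative* $\sigma'$ in the family with

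$$|\langle F_\sigma,F_{\sigma'}\rangle|\ge\delta^2/(2q).\tag{6}$$

Let $p'$ be the merged pair of $\sigma'$. For $k\notin p\cup p'$, put $Y_k=\phi(\sigma'_k-\sigma_k)$ where both labels are units, and $Y_k=0$ elsewhere. Adding units $g$ to $\sigma(x)$ and $g'$ to $\sigma'(x)$ multiplies $\langle F_\sigma(x),F_{\sigma'}(x)\rangle$ by $\phi(g'-g)$. Split the expectation according to the set of $k$ with $Y_k\neq0$. By independence,

$$|\langle F_\sigma,F_{\sigma'}\rangle|\le\prod_{k\notin p\cup p'}\big(|\mathbb EY_k|+\Pr[Y_k=0]\big).$$

Using $y\le e^{y-1}$, (5) and (6), we get $\sum_k(1-|\mathbb EY_k|)\le C/\Delta$.

For an independent copy $Y_k'$ we have $1-|\mathbb EY_k|^2=\mathbb E(1-\mathrm{Re}\,Y_k\overline{Y'_k})$. The integrand is at least $1/C$ unless $Y_k=Y'_k\ne0$. So there are constants $\omega_k\ne0$ with

$$\sum_{k\notin p\cup p'}\Pr[Y_k\ne\omega_k]\le C/\Delta.\tag{7}$$

Let the *type* of $\sigma$ record its heavy pairs $(\phi,b)$ and one representative for each. There are at most $(1+2q/\delta^2)^{q^2}\le\Delta^{-C}$ types. Let $\sigma$ and $\tau$ have the same type. Discard the at most $2q^2+4$ coordinates in their merged pairs and in those of their representatives. By (5) and (7), the remaining coordinates carry events $A_k$ with $\sum_k\Pr[A_k^c]\le C/\Delta$ on which $\sigma_k,\tau_k$ are units and $\phi(\sigma_k-\tau_k)$ is constant for every heavy $\phi$. Thus $\sigma_k-\tau_k$ is constant on $A_k$.

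To obtain the centres, take one $\tau$ of each type, put the zero map on both coordinates of its merged pair, and replace its non-unit values by $0$. By (5), these changes add at most $C/\Delta$ to the total distance. $\square$

For labellings near a given centre, a typical coordinate has little influence and a typical pair has much less interaction. The bounds below hold for all such labellings at once.

**Lemma 13.** *For every payoff $w$ on $t$ coordinates and every $D\ge1$ there are numbers $\alpha_i,\rho_{ij}\ge0$ with*

$$\sum_i\alpha_i^2\le CD,\qquad\sum_{i<j}\rho_{ij}^2\le CD^2$$

*and the following property. If the maps $\tau_k$, $k\ne i,j$, satisfy $\sum_k\Pr[\tau_k\ne0]\le D$, then*

$$H(x_i,x_j)(c)=\mathbb E\Big[w\Big(x,\sum_{k\ne i,j}\tau_k(x_k)+c\Big)\,\Big|\,x_i,x_j\Big]$$

*satisfies $\|L_iH\|\le\alpha_i$, $\|L_jH\|\le\alpha_j$ and $\|L_iL_jH\|\le\rho_{ij}$.*

**Proof.** Put $\theta=1/D$ and $p_k=\Pr[\tau_k\ne0]$. Let $f=f_b$ be the indicator of $\sum_k\tau_k(x_k)=b$. For $Q\subset R\subset[t]\setminus\{i,j\}$, let $f_Q$ be $f$ with $\tau_k$ replaced by $0$ for all $k\in Q$. Then $L_Rf=L_R\sum_{Q\subset R}(-1)^{|Q|}f_Q$. The last sum is at most $2^{|R|}$ in modulus, and it vanishes unless $\tau_k(x_k)\ne0$ for all $k\in R$. Hence

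$$\sum_S(1+\theta)^{|S|}\|f^S\|^2=\sum_R\theta^{|R|}\|L_Rf\|^2\le\prod_k(1+4\theta p_k)\le e^4.$$

Write $w_a=w(\cdot,a)$. Orthogonality and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\big\|L_i\,\mathbb E[w_af\mid x_i,x_j]\big\|^2
&\le\Big(\sum_{S\subset[t]\setminus\{i,j\}}\big\|w_a^{S\cup\{i\}}+w_a^{S\cup\{i,j\}}\big\|\,\|f^S\|\Big)^2\\
&\le4e^4\sum_{S\ni i}(1+\theta)^{-|S|}\|w_a^S\|^2.
\end{aligned}
$$

The same bound holds for $L_iL_j$, with the last sum over $S\supseteq\{i,j\}$. Since $H(c)=\sum_b\mathbb E[w_{b+c}f_b\mid x_i,x_j]$, we may take

$$\alpha_i^2=C\sum_a\sum_{S\ni i}\frac{\|w_a^S\|^2}{(1+\theta)^{|S|}},\qquad\rho_{ij}^2=C\sum_a\sum_{S\supseteq\{i,j\}}\frac{\|w_a^S\|^2}{(1+\theta)^{|S|}}.\tag{8}$$

The required estimates follow from $\sum_S\|w_a^S\|^2\le1$ and $\binom{|S|}r\theta^r\le(1+\theta)^{|S|}$ for $r=1,2$. $\square$

We now bound the cost of separating two coordinates.

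**Lemma 14.** *Let $h:X\times Y\to[-2,2]^M$ satisfy $\|L_Xh\|\le\alpha$, $\|L_Yh\|\le\beta\le\alpha$ and $\|L_XL_Yh\|\le\rho$. Put $\lambda=\mathbb Eh$. Suppose that either $\alpha\ge\kappa$, or $\lambda(0)\ge\lambda(c)+\kappa$ for all $c\ne0$. Then the following holds for a set of $y_0\in Y$ of probability at least $1/2$. For every $f_1:X\to M$ with regret at most $\xi$ against $h(\cdot,y_0)$ there is $f_2:Y\to M$ with*

$$\mathbb E\big[\max_ch(x,y)(c)-h(x,y)(f_1(x)+f_2(y))\big]\le C\kappa^{-4}(\alpha^2\beta+\alpha\rho+\xi).$$

**Proof.** Write $h=\lambda+h_1(x)+h_2(y)+h_{12}(x,y)$, where $h_1=\mathbb E_YL_Xh$, $h_2=\mathbb E_XL_Yh$ and $h_{12}=L_XL_Yh$. Their norms are at most $\alpha$, $\beta$ and $\min(\rho,2\beta)$. With probability at least $1/2$ we have both $|h_2(y_0)|\le2\beta$ and $\|h_{12}(\cdot,y_0)\|\le2\|h_{12}\|$. Fix such a $y_0$ and put

$$A(x)=h(x,y_0)-\lambda,\quad B(y)=h_2(y)-h_2(y_0),\quad R(x,y)=h_{12}(x,y)-h_{12}(x,y_0).$$

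Then $h=\lambda+A+B+R$, with $\|A\|\le7\alpha$, $\|B\|\le3\beta$ and $\|R\|\le3\min(\rho,2\beta)$.

Call the integrand in the statement the *loss*. Let $r(x)$ be the pointwise regret of $f_1$, so that $\mathbb Er\le\xi$. Wherever $f_2(y)=0$, the loss is at most

$$r(x)+2|B(y)|+2|R(x,y)|.\tag{9}$$

If $\alpha\ge\kappa$, take $f_2=0$. The mean loss is then at most $\xi+18\beta\le\xi+18\kappa^{-2}\alpha^2\beta$.

Suppose that $\alpha<\kappa$. Let $f_2(y)$ be a position of the largest entry of $\lambda+B(y)$, and put

$$X_1=\{|A|\ge\kappa/6\},\qquad Y_1=\{|B|\ge\kappa/6\},\qquad X_2=\{f_1\ne0\}\setminus X_1.$$

Then $\Pr[X_1]\le C\alpha^2/\kappa^2$ and $\Pr[Y_1]\le C\beta^2/\kappa^2$. By the gap in $\lambda$, we have $f_2=0$ outside $Y_1$ and $r\ge\kappa/2$ on $X_2$. Hence $\Pr[X_2]\le2\xi/\kappa$. There are four cases.

- If $x\in X_2$, or $(x,y)\in X_1\times Y_1$, the loss is at most $4$.
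- If $x\in X_1$ and $y\notin Y_1$, the loss is bounded by (9).
- If $x\notin X_1\cup X_2$ and $y\in Y_1$, then $f_1(x)=0$ and the loss is at most $2|A|+2|R|$.
- Otherwise both labels are $0$, and $0$ maximizes $\lambda+A+B$ with margin at least $\kappa/3$. The loss is at most $2|R|$ and vanishes unless $|R|\ge\kappa/6$. So it is at most $12|R|^2/\kappa$.

By independence and the Cauchy–Schwarz inequality, the mean loss is at most

$$C\Big(\frac\xi\kappa+\frac{\alpha^2\beta^2}{\kappa^4}+\frac{\alpha^2\beta+\alpha\beta^2}{\kappa^2}+\frac{(\alpha+\beta)\rho}\kappa\Big).$$

Since $\beta\le\alpha<1$, the lemma follows. $\square$

**Lemma 15.** *For $m<t\le l$ there is a random variable $Z_t\ge0$, determined by $P_t$ and $P_{t-1}$, with $\mathbb EZ_t\le\eta^{-C}t^{-3/2}$ and the following property. Fix the partitions, and suppose that the score is at least $\Phi^*-\zeta/2$ before round $t$ of step 3. Then, with probability at least $1-2\xi$, this round lowers the score by at most $C\kappa^{-4}(Z_t+\xi)$.*

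**Proof.** Regard the blocks of $P_t$ as coordinates. For each $w'\in\mathcal W$ take the centres of Lemma 12. For each centre $\gamma$, apply Lemma 13 to the payoff $w'(x,\gamma(x)+c)$, with $D=C/\Delta$. These choices depend only on $P_t$. If $\{i,j\}$ is the pair merged in $P_{t-1}$, set

$$Z_t=\sum_{w',\gamma}(\alpha_i+\alpha_j)(\alpha_i\alpha_j+\rho_{ij}).$$

Given $P_t$, this pair is uniformly random. By Lemma 13 and the Cauchy–Schwarz inequality, each summand has expectation at most $C(D/t)^{3/2}$. There are at most $\eta^{-C}$ summands.

Now let $\sigma$ be the current labelling. It is rigid by Fact 11(a). So there are a centre $\gamma$ and units $g_k$ such that $\tau_k=\sigma_k-\gamma_k-g_k$ satisfies $\sum_{k\neq i,j}\Pr[\tau_k\ne0]\le D$. Parametrize the possible labels of the merged block as

$$\gamma_i(x_i)+\gamma_j(x_j)-\sum_kg_k+c,\qquad c\in M'.\tag{10}$$

This is a bijection in $c$, because all other terms are units. Let $h(x_i,x_j)(c)$ be the conditional expectation of the payoff $\tilde w$ for this label. Then $\mathbb E\max_ch(c)\ge\tilde w[\sigma]$.

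By (4), $h$ is the image of the function $H$ of Lemma 13 under a linear map of norm at most $2$. Order the pair so that $\alpha_j\le\alpha_i$. The norm conditions of Lemma 14 then hold with $\alpha=2\alpha_i$, $\beta=2\alpha_j$ and $\rho=2\rho_{ij}$.

Suppose that $\alpha<\kappa$, and let $c_0$ maximize $\lambda=\mathbb Eh$. Since $\|h-\lambda\|\le\alpha+\beta$, we have $\lambda(c_0)\ge\tilde w[\sigma]-2\kappa$. The constant choice $c=c_0$ in (10) therefore has score at least $\Phi^*-3\zeta/4$. By Fact 11(b), $c_0$ is a unit. By Fact 11(c), $\lambda(c_0+c)\le\lambda(c_0)-\zeta/4$ for every $c\ne0$. After adding $c_0$ to the parametrization (10), the gap condition of Lemma 14 holds. So that lemma applies for every value of $\alpha$.

With probability at least $1-2\xi$, all regrets and estimation errors in the round are at most $\xi$, and some trial with the right order of $i,j$ uses a point $y_0$ as in Lemma 14. Read through the parametrization at $x_j=y_0$, the first response of that trial is a map $f_1$ of regret at most $\xi$ against $h(\cdot,y_0)$. Let $f_2$ be given by the lemma. The map

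$$x_j\mapsto\gamma_j(x_j)-\gamma_j(y_0)+f_2(x_j)$$

is available to block $j$, and it realizes the parameter $f_1(x_i)+f_2(x_j)$. The second response and the selection of the best trial lose at most $3\xi$ more. $\square$

**Proof of Theorems 3 and 4.** By Lemma 15,

$$\mathbb E\sum_{t>m}Z_t\le\eta^{-C}m^{-1/2}.$$

Hence there is an integer $m_0\le\eta^{-C}$ such that, for all $m\ge m_0$, we have $\sum_{t>m}Z_t\le\kappa^6$ with probability at least $1-\eta$. Fix partitions with this property. The losses allowed by Lemma 15 add up to at most

$$C\kappa^{-4}(\kappa^6+l\xi)\le\zeta/4.$$

By induction on $t$, with probability at least $1-\eta-2l\xi$ the score stays at least $\Phi^*-\zeta/2$ throughout step 3. The final labelling $\sigma$ has singleton blocks, and Fact 11(d) gives

$$\mathrm{opt}(w)\ge w'[\sigma]\ge\mathrm{opt}_{P_m}(w)-\eta/4.$$

Since this outcome has positive probability, Theorem 4 follows. Taking $m=m_0$ proves part 2 of Theorem 3. Part 1 follows from Theorem 4 and Lemma 9 applied to $P_{m_0}$. If $l\le m_0$, Lemma 9 gives both parts directly. $\square$

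**Proof of Corollaries 5 and 6.** For Corollary 6, let $w(x,c)$ be the indicator that the given function equals $\psi(c)$ at $x$.

For Corollary 5 we use the energy argument of [11], starting from $W=T$. Apply Theorem 3 with $M=\{0,\infty\}$ to rescaled copies of $W$ and $-W$. This finds a box $R$ with $|\mathbb EW1_R|\ge\|W\|_\square-\eta/8$. Estimate $\mathbb EW1_R$ within $\eta/8$. If the estimate has modulus below $3\eta/4$, stop, because then $\|W\|_\square\le\eta$. Otherwise subtract $\pm(\eta/2)1_R$ from $W$, with the sign of the estimate.

Each subtraction lowers $\mathbb EW^2$ by at least $\eta^2/4$. So there are at most $4/\eta^2$ of them, and $|W|\le1+2/\eta$ throughout. Repetition makes the total failure probability small. $\square$

## 4. Discrepancy

In a hypergraph all $l$ coordinates must use the same map. We prove the following more general form of Theorem 1.

**Theorem 16.** *Let $|V|=n\ge l^2$ and $w:\binom Vl\times M\to[-1,1]$. For $f:V\to M$ and $c\in M$, let the value of $(f,c)$ be the average of $w\big(e,c+\sum_{v\in e}f(v)\big)$ over all $e$. The largest value can be estimated within $\eta$ from $\eta^{-C}$ non-adaptive queries. A pair attaining it up to $\eta$ can be found in time $n(l/\eta)^C+\exp(\eta^{-C})$.*

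Regard $w$ as a symmetric payoff on the uniform space $V^l$, equal to $0$ on tuples with a repeated vertex. This multiplies all values by the probability that a tuple has no repetition, which is known and at least $1/2$. It suffices to obtain error $C\eta$ in this normalization. Clearly no pair $(f,c)$ has value above $\mathrm{opt}(w)$.

For large $l$ we use the following procedure.

**Algorithm 2.**

1. Run steps 1–3 of Algorithm 1 with $m=m_0$ and tabulate the result. This gives a symmetric $w'\in\mathcal W$ and a $\Delta$-rigid labelling $\sigma$ with $w'[\sigma]\ge\mathrm{opt}(w)-\eta/4$.
2. Consider the $l$ maps $V\to G$ obtained from $\sigma_1,\dots,\sigma_l$ by replacing non-units by $0$. Choose among them $\gamma$ minimizing $\sum_k\mathrm{dist}(\sigma_k,\gamma)$. Write $\sigma_k=\gamma+g_k+\tau_k$, where $g_k\in G$ and $\Pr[\tau_k\ne0]=\mathrm{dist}(\sigma_k,\gamma)$.
3. Replace every $\tau_k$ with $\Pr[\tau_k\ne0]>l^{-1/4}$ by the zero map.
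4. Choose $k(v)\in[l]$ uniformly and independently for all $v\in V$. Let $f(v)\in M$ be a preimage of $\gamma(v)+\tau_{k(v)}(v)$.

**Fact 17.** *In step 2, $\sum_k\mathrm{dist}(\sigma_k,\gamma)\le D':=\eta^{-C}$.*

**Proof.** Permuting the maps of $\sigma$ preserves its profile. By Lemma 12, with any pair regarded as merged, every such permutation lies within total distance $D+2$ of one of $N$ centres.

Give the pair $\{k,k'\}$ the weight $\mathrm{dist}(\sigma_k,\sigma_{k'})\le1$. A matching of weight at least $(N+1)(2D+5)$ would contain $N+1$ disjoint submatchings, each of weight above $2D+4$. Swap the maps along one submatching at a time. This gives $N+1$ permutations of $\sigma$ no two of which share a centre, a contradiction.

Averaging over matchings of size $\lfloor l/2\rfloor$ shows that the mean weight of a pair is at most $CND/l$. So the average over $k'$ of $\sum_k\mathrm{dist}(\sigma_k,\sigma_{k'})$ is at most $CND$. By (5), replacing the non-units of $\sigma_{k'}$ adds at most $C/\Delta$ to this average. $\square$

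**Lemma 18.** *For some $c\in M$, the expected value of $(f,c)$ is at least $w'[\sigma]-CD'^2l^{-1/4}$.*

**Proof.** Consider profiles for the symmetric payoff $w'(x,\sum_k\gamma(x_k)+c)$. After step 2 we have $\max_c\Lambda_\tau(c)\ge w'[\sigma]$. Apply Lemma 13 with $D'$. By (8) and symmetry, all $\alpha_i$ equal some $\alpha$ and all $\rho_{ij}$ equal some $\rho$, where $\alpha^2,\rho\le CD'/l$.

Replacing $H$ by $\mathbb E_iH$ changes each entry of $\Lambda_\tau$ by at most $\alpha$, and turns $\tau_i$ into an independent random constant. So setting $\tau_i=0$ lowers $\max_c\Lambda_\tau(c)$ by at most $\alpha$. Step 3 does this at most $D'l^{1/4}$ times, at total cost at most $CD'^2l^{-1/4}$.

Now allow random labels, so that $\tau_k(v)$ is a probability vector on $M'$. Lemma 13 remains valid, since attaching independent random seeds to the coordinates does not change (8). The profile is symmetric and multilinear in $\tau_1,\dots,\tau_l$.

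Replace two maps $\tau_i,\tau_j$ by two copies of their average, and put $z=(\tau_i-\tau_j)/2$. This preserves $\sum_k\Pr[\tau_k\ne0]$ and changes $\Lambda_\tau(c)$ by

$$\sum_{a,b}\mathbb E\big[H(x,y)(c+a+b)\,z_a(x)z_b(y)\big].$$

Decompose $H$ into four terms as in the proof of Lemma 14. By the Cauchy–Schwarz inequality, the change has modulus at most

$$C\|\mathbb Ez\|_2^2+C(\alpha^2+\rho)\,\mathbb E\|z\|_2^2.$$

The same operation lowers the two sums

$$\sum_k\|\mathbb E\tau_k-\mathbf 1_0\|_2^2\qquad\text{and}\qquad\sum_k\mathbb E\|\tau_k-\mathbf 1_0\|_2^2$$

by $2\|\mathbb Ez\|_2^2$ and $2\mathbb E\|z\|_2^2$, respectively. After step 3 these sums are at most $2D'l^{-1/4}$ and $2D'$. Hence any sequence of such operations changes the profile by at most $CD'^2l^{-1/4}$.

If we always average the farthest pair, all maps converge to $\frac1l\sum_k\tau_k$. This is the distribution used in step 4. The choices made there are independent on every tuple of distinct vertices, and the payoff vanishes on the other tuples. Lifting to $M$ and choosing the best constant completes the proof. $\square$

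**Proof of Theorem 16.** Choose $l_0$ with $m_0\le l_0\le\eta^{-C}$ so that the loss in Lemma 18 is at most $\eta$ for $l>l_0$.

Suppose that $l>l_0$. The largest value of a pair lies between $\mathrm{opt}(w)-2\eta$ and $\mathrm{opt}(w)$, so Theorem 3 estimates it. To find a pair, run Algorithm 2, repeat step 4 $\lceil C/\eta\rceil$ times, and compare all outcomes and all constants by sampling. Values lie in $[-1,1]$, so each repetition reaches its expectation minus $\eta$ with probability at least $\eta/3$.

Suppose that $l\le l_0$. We adapt the proof of Lemma 9. Split $V$ into $r=\min(n,\lceil l^2/\eta\rceil)$ nearly equal sets $V_1,\dots,V_r$, and start from an optimal pair $(f,c)$. For $j=1,\dots,r$, replace $f$ on $V_j$ by a sampled response against $s$ samples from $(V\setminus V_j)^{l-1}$.

By Fact 8, tuples with exactly one entry in $V_j$ cause an expected loss of at most $4l\sqrt{q/s}$ over all stages. Tuples with at least two entries in $V_j$ cause a total loss of at most $4l^2/r$, and none if $r=n$. So for $s=\lceil\eta^{-C}\rceil$ the total loss is at most $C\eta$ with probability at least $9/10$. The result is one of $q^{rs+1}$ candidates. As in Lemma 9, we compare them using $\eta^{-C}$ non-adaptive queries. Tabulating the best one takes time $n\eta^{-C}$. $\square$

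**Proof of Theorem 1.** Take $M=\{0,\infty\}$, $w(e,\infty)=0$ and $w(e,0)=\pm\chi(e)$. A pair $(f,c)$ has value $\pm\binom nl^{-1}\sum_{e\subset S}\chi(e)$, where $S=f^{-1}(0)$ if $c=0$ and $S=\emptyset$ otherwise. Apply Theorem 16 with error $\eta/3$ for both signs, repeating to reduce the failure probability. Take the larger estimate in part 1, and select the better set by sampling in part 2. $\square$

## 5. Non-commutative labels and crossing partitions

**Proof of Proposition 7.** (a) Write the monoid multiplicatively and fix $a,b$ with $ab\ne ba$. Let $\Omega=\{0,1\}^l$ be uniform. For $i\ne j$, let $w(x,c)$ be the indicator of $c=a^{x_i}b^{x_j}$. If $i<j$, then $\mathrm{opt}(w)=1$.

If $j<i$, fix all other coordinates. The product of the labels then has the form $f_{x_j}g_{x_i}$. Suppose that it is correct at all four points. Then $f_0g_0=1$, and so $g_0f_0=1$ by finiteness. It follows that

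$$ab=f_1g_1=(f_1g_0)(f_0g_1)=ba,$$

a contradiction. Thus $\mathrm{opt}(w)\le3/4$.

Two parties holding an even $i$ and an odd $j$ can answer a query by exchanging $x_i$ and $x_j$. An estimator therefore lets them compare $i$ and $j$. The public-coin communication complexity of comparing two $r$-bit integers is $\Omega(\log r)$ [17], which gives the bound.

(b) By [3,16], there are constants $B,\delta>0$ for which the following is NP-hard. Given $k$ and a graph $\Gamma$ with $n$ edges and maximum degree at most $B$, decide whether its vertex cover number is at most $k$ or at least $k+\delta n$. Subdividing each edge twice raises this number by the number of edges, so we may assume that $\Gamma$ is triangle-free. We may also assume that $n$ is large and $n/B\le k\le n$.

Put $l=\lfloor\theta\sqrt n\rfloor$ for a small constant $\theta>0$. The vertices of our hypergraph are the edges of $\Gamma$, and its edges are the matchings of size $l$. If $\Gamma$ has a vertex cover of size at most $k$, then a partition into $k$ stars makes every matching crossing.

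In the other case, fix any partition into $k$ classes. Call a pair of edges of $\Gamma$ *bad* if they are disjoint and lie in the same class. Take a maximal family of pairwise disjoint bad pairs, say of size $\mu$. After deleting its $2\mu$ edges, every class is a star or empty. Hence $k+2\mu\ge k+\delta n$.

A random $l$-set contains a given pair of the family with probability $p=l(l-1)/(n(n-1))$. Condition on this event. The expected number of further pairs of the family, and of pairs of intersecting edges, in the set is $O(Bl^2/n)$. This is at most $1/2$ for small $\theta$. So with probability at least $\mu p/2\ge\delta\theta^2/8$, the set is a matching containing exactly one pair of the family. Such a matching is non-crossing, and we take $\eta_0=\delta\theta^2/8$. $\square$
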